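\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cM{{\mathcal M}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Observability from one neuron and illusion-free stimuli]{Observability from one neuron and illusion-free sums of gratings in a logistic neural field}
\author{Claude}
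\date{Autonomous unpublished manuscript}

\begin{abstract}
In the neural field model of the MacKay effect due to Tamekue, Prandi and Chitour, the contours of a funnel pattern are seen in their true position because of a symmetry. This paper asks whether symmetry is the only way to escape an illusion. We consider a difference of Gaussians kernel, a logistic response function, any coupling below the $L^1$ contraction threshold, and stimuli that are finite sums of gratings. We make one arithmetic hypothesis, which holds when the frequencies and the width parameters $2\pi^2\sigma_i^2$ are algebraic. In this setting, the stationary potential of a single neuron, as a function of the contrast, determines the whole stimulus up to a rotation or reflection about that neuron, unless it vanishes identically. For a nonzero stimulus, it vanishes exactly when the response function is odd and an isometry fixing the neuron exchanges black and white. Consequently, a two-coloured pattern that is seen correctly at all contrasts consists of stripes, a rectangular checkerboard, or one of three triangular tilings, and all five occur. The proof rests on congruences modulo primes between the Taylor coefficients of the response. Separately, for every odd sigmoid, we show that a single grating keeps its zeroes up to the contraction threshold, twice the range previously known.

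\textbf{MSC codes.} 92C20, 93B07, 45G10, 35B06, 11J81.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

What we see is a distorted copy of what we look at. A model of the visual cortex that explains some illusions also makes a prediction in the opposite direction, since it singles out the images that are seen correctly.

Since the work of Ermentrout and Cowan on geometric hallucinations \cite{EC}, the primary visual cortex (V1) has often been modelled as a homogeneous and isotropic sheet of neurons. In the Amari-type equation \cite{Amari}, the membrane potential $a$ driven by a sensory input $I$ obeys
\begin{equation}\label{NF}\tag{NF}
\partial_t a=-a+\mu\,\omega\ast f(a)+I\qquad\text{on }\R^2 .
\end{equation}
Here $\omega$ is a radial connectivity kernel, $f$ is a sigmoid and $\mu>0$ is the coupling. Tamekue, Prandi and Chitour \cite{TPC22,TPC} used \eqref{NF} to model the illusory contours reported by MacKay \cite{MacKay}. They take $\mu$ below a threshold $\mu_0$, so that the activity converges to a unique stationary state $\Psi(I)$, and they identify the percept with the black and white image given by the sign of $\Psi(I)$. The same framework has since been applied to localized and to flickering stimuli \cite{TPC24,BP}.

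\subsection{Stimuli without illusion}

For $f$ odd and $\mu<\mu_0/2$, the funnel pattern $I=\cos(2\pi\lambda x_2)$ and its percept have the same zeroes \cite[Theorem~5.3]{TPC}. The contours stay in place because the reflection across each of them exchanges black and white, and $\Psi$ commutes with isometries. This is why the MacKay effect is obtained in \cite{TPC} by breaking the symmetry of the funnel.

We ask for the converse. If a contour of $I$ stays in place whatever the contrast $\gamma$, must there be a symmetry behind it? More generally, if two neurons $x$ and $y$, exposed to stimuli $I$ and $J$, satisfy
\[
\Psi(\gamma I)(x)=\Psi(\gamma J)(y)\qquad\text{for all }\gamma,
\]
must they be looking at the same image, up to a rigid motion?

For a linear $f$, both answers are negative. The response of a neuron is then $\gamma$ times a single number, and every stimulus whose frequencies lie on one circle is seen correctly, however curved its contours are.

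\subsection{Strategy of study and presentation of the results}

\subsubsection{Strategy of study}

The difficulty is that the cortex is fixed. We can neither vary the kernel nor inject a probing input, and the only datum is one function of $\gamma$. We show that both missing experiments are encoded in the Taylor coefficients of this function.

The inverse of a logistic function is a logarithm, so the first of its Taylor coefficients with an odd prime $p$ in the denominator has order $p$. Moreover, modulo $p$, taking the $p$-th power of a sum of gratings multiplies each frequency by $p$ and creates no cross term. As a result, the coefficients of orders $p,2p,3p,\dots$ describe, modulo $p$, a cortex whose connections are $p$ times longer. Those of orders $p,p+1,p+2,\dots$ describe the linearized response to a probe of high frequency. A transcendence argument turns these congruences into identities, and the saturation of $f$ then identifies the stimulus.

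\subsubsection{Presentation of results}

We take a logistic $f$, a difference of Gaussians kernel, any $\mu\in(0,\mu_0)$, and finite sums of gratings with arbitrary amplitudes and phases, periodic or not. The frequencies are subject to Hypothesis~\ref{hyp}. For the kernel used in the computations of \cite{TPC}, it allows all frequencies with algebraic coordinates.

Under these assumptions both answers are positive, with the one exception that symmetry forces. By Theorem~\ref{thm:main}, the contrast response of one neuron determines the stimulus up to a rotation or reflection about that neuron, unless $f$ is odd and such an isometry exchanges black and white. If the frequencies lie in a known set of $n$ vectors, then $2n+1$ generic contrasts suffice (Corollary~\ref{cor:finite}). Theorem~\ref{thm:kal} deduces that a two-coloured pattern seen correctly at all contrasts is one of five kaleidoscopes, and Proposition~\ref{pro:five} shows that each of them occurs. Finally, Theorem~\ref{thm:grating}, which needs no arithmetic and holds for every odd sigmoid, extends the result on funnels from $\mu<\mu_0/2$ to $\mu<\mu_0$. This was expected on numerical grounds in \cite[Remark~5.4]{TPC}.

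The closest rigidity results that we know of concern linear equations. Agranovsky and Quinto \cite{AQ} proved that the centres about which all circular means of a nonzero compactly supported function vanish lie in a Coxeter system of lines, up to a finite set. Bourgain and Rudnick \cite{BR} proved that an analytic curve of the standard two-torus on which eigenfunctions of arbitrarily high frequency vanish is part of a closed geodesic. A single point gives no such rigidity: a stationary zero of the heat flow only requires the circular means about it to vanish \cite{MS}. For finite sigmoidal networks, identifiability and observability were studied by Sussmann \cite{Sus} and by Albertini and Sontag \cite{AS}, with inputs that can be chosen freely. To our knowledge, no converse to the equivariance of $\Psi$ has been proved before.

Several tools are borrowed. For an isolated neuron, Lemma~\ref{lem:cong} reduces to congruences of the classical Kummer type for the tangent numbers. The Frobenius map of an ultraproduct is a standard object in the theory of difference fields \cite{Hru}. Separating sigmoids by their exponential tails is in the spirit of \cite{Sus}, and the Lindemann--Weierstrass theorem has been used to separate the inputs of graph neural networks \cite{KB}.

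\subsection{Structure of the paper}

Section~\ref{s:ass} lists the assumptions. Section~\ref{s:exp} expands the stationary state in powers of the contrast and proves the congruences. Observability from one neuron is proved in Section~\ref{s:obs} and applied to illusion-free stimuli in Section~\ref{s:free}. Section~\ref{s:disc} discusses the results, and the Appendix contains a lemma on saturation.

\subsection{General notations}

We write $e_\eta(x)=e^{2\pi i\langle\eta,x\rangle}$ and $\widehat\omega(\eta)=\int\omega\,e_{-\eta}$. A trigonometric polynomial is a finite sum $V=\sum\widehat V(\eta)e_\eta$, and its frequencies are the $\eta$ with $\widehat V(\eta)\neq0$. A function $D$ of the frequency acts as a multiplier, $De_\eta=D(\eta)e_\eta$. The coefficient of $\gamma^j$ in a power series is denoted by $[\gamma^j]$. We write $C_b$ for the space of bounded continuous functions on $\R^2$, $\mathbf E(2)$ for the Euclidean group and $\cO(2)$ for the orthogonal group.

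\section{Assumptions on parameters and stimuli}\label{s:ass}

\subsection{Kernel and response function}

The kernel is the difference of Gaussians given by
\[
\widehat\omega(\eta)=e^{-s_1|\eta|^2}-\kappa e^{-s_2|\eta|^2},\qquad s_i=2\pi^2\sigma_i^2,\quad 0<\sigma_1<\sigma_2,\quad\kappa>0 .
\]
Except in Section~\ref{ss:suff}, the response function is
\begin{equation}\label{eq:f}
f(s)=\frac{\tanh s}{1-b\tanh s}=\frac{\tanh(s-\artanh b)+b}{1-b^2},\qquad -1<b<1 .
\end{equation}
Up to rescaling $a$, $I$ and $\mu$, this is the general logistic function shifted so that $f(0)=0$. It is odd exactly when $b=0$. Throughout, we assume
\[
0<\mu<\mu_0:=\big(\|f'\|_\infty\|\omega\|_1\big)^{-1}=(1-b^2)\|\omega\|_1^{-1}.
\]

\subsection{Sums of gratings}

Let $S=-S$ be a finite subset of $\R^2$. We denote by $\cT_S$ the space of real trigonometric polynomials with frequencies in $S$, which has dimension $|S|$. Let $\Lambda\subset\R^2$ be the group generated by $S$. Let $\cE\subset\R$ be the additive group generated by the numbers $s_i\langle\xi,\xi'\rangle$, for $i=1,2$ and $\xi,\xi'\in S$.

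\begin{hypothesis}\label{hyp}
The numbers $e^{-\lambda}$, $\lambda\in\cE$, are linearly independent over $\Q$.
\end{hypothesis}

\begin{remark}
By the Lindemann--Weierstrass theorem \cite[Theorem~1.4]{Baker}, the exponentials of distinct algebraic numbers are linearly independent over $\Q$. So Hypothesis~\ref{hyp} holds when $s_1$, $s_2$ and the coordinates of the points of $S$ are algebraic. The computations of \cite{TPC} use $s_1=1$ and $s_2=2$. For an arbitrary $S$, the hypothesis holds for the kernel with parameters $(\tau s_1,\tau s_2)$ for all but countably many $\tau>0$, because a nontrivial exponential sum in $\tau$ has isolated zeroes. No arithmetic condition is placed on $\mu$, $\kappa$, $b$ or the coefficients of the stimulus.
\end{remark}

\subsection{Binary patterns}

As in \cite{TPC}, the binary pattern $B_a$ of a function $a$ is black on $\{a>0\}$ and white elsewhere.

\begin{definition}
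A stimulus $I$ is \emph{illusion-free} if $B_{\Psi(\gamma I)}=B_I$ for all $\gamma>0$. It is \emph{antisymmetric at $x$} if $I\circ g=-I$ for some $g\in\mathbf E(2)$ fixing $x$. A line is a \emph{mirror} of $I$ if $I$ is odd under the reflection across it.
\end{definition}

\section{The stationary state and its expansion in the contrast}\label{s:exp}

For $I\in C_b$, the map $a\mapsto I+\mu\omega\ast f(a)$ is a contraction of $C_b$, and $\Psi(I)$ is its fixed point. By uniqueness, $\Psi(I\circ g)=\Psi(I)\circ g$ for $g\in\mathbf E(2)$, and $\Psi$ is odd when $f$ is odd.

The function \eqref{eq:f} is holomorphic and bounded in a strip around $\R$, and the operator $v\mapsto v-\mu\omega\ast(f'(a)v)$ is invertible on $C_b$. By the implicit function theorem, $\Psi$ is real-analytic. For small $\gamma$, the firing rate $w=f(\Psi(\gamma I))$ solves
\begin{equation}\label{eq:w}
Dw+h(w)=\gamma V,
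\end{equation}
with $V=I$, $D=1-\mu\widehat\omega$ and
\[
h(w)=f^{-1}(w)-w=\frac12\log\frac{1+(1+b)w}{1-(1-b)w}-w=\sum_{l\ge2}h_lw^l .
\]
One has $lh_l=\sum_{k\text{ odd}}\binom lk(-b)^{l-k}$. Hence, for every odd prime $p$,
\begin{equation}\label{eq:h}
lh_l\in\Z[b],\qquad ph_p\in1+p\Z[b].
\end{equation}

We also need \eqref{eq:w} as a formal equation. Let $F$ be a field containing $\C$, let $V$ belong to the group algebra $F[\Lambda]$ with basis $(e_\eta)$, and let $D:\Lambda\to F\setminus\{0\}$. Then \eqref{eq:w} has a unique solution $w[V;D]=\sum_{n\ge1}\gamma^nw_n[V;D]$ with $w_n\in F[\Lambda]$. It is given by $w_1=D^{-1}V$ and
\begin{equation}\label{eq:rec}
Dw_n=-\sum_mC_m\prod_iw_i^{m_i},\qquad C_m=\frac{l!\,h_l}{\prod_im_i!},\qquad n\ge2 .
\end{equation}
The sum runs over the sequences of nonnegative integers with $\sum im_i=n$ and $l:=\sum m_i\ge2$. Evaluation at the origin, $V(0)=\sum\widehat V(\eta)$, is a ring homomorphism on $F[\Lambda]$. Since $h'(w)$ has no constant term, $D+h'(w)$ is invertible on $F[\Lambda][[\gamma]]$.

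\begin{lemma}\label{lem:cong}
Let $p$ be an odd prime and $w=w[V;D]$. Let $\cR\subset F$ be a ring containing $b$, the coefficients of $V$, all $D(\eta)^{\pm1}$, and the inverses of the integers prime to $p$. Then $p^{\lfloor n/p\rfloor}w_n\in\cR[\Lambda]$ for $n<p^2$, and modulo $p\cR[\Lambda]$,
\begin{align}
p^jw_{jp}&\equiv(-1)^j\,w_j[w_1^p;D],&&1\le j<p,\label{eq:c1}\\
p\,w_{p+j}&\equiv-[\gamma^j]\big(D+h'(w)\big)^{-1}w_1^p,&&0\le j<p.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
If $m_k\geq1$, then $m_kC_m$ is $lh_l$ times a multinomial coefficient, so it lies in $\Z[b]$. Therefore $C_m\in\cR$ unless $p$ divides every $m_i$. Call such an $m$ exceptional. If $m$ is exceptional and $n<p^2$, then $p$ divides $n$, one has $pC_m\in\cR$, and only factors $w_i$ with $i<p$ occur. The first assertion follows by induction from \eqref{eq:rec} and the inequality
\begin{equation}\label{eq:floor}
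\sum_im_i\lfloor i/p\rfloor\le\lfloor n/p\rfloor .
\end{equation}

Now multiply \eqref{eq:rec} by $p^{\lfloor n/p\rfloor}$ and reduce modulo $p$. A non-exceptional term survives only if equality holds in \eqref{eq:floor}, and an exceptional term survives only if $n=p$.

For $n=p$, the only surviving term has $m_1=p$. By \eqref{eq:h}, we get $D(pw_p)\equiv-w_1^p$.

For $n=jp$ with $2\le j<p$, equality in \eqref{eq:floor} means that only factors $w_i$ with $p\mid i$ occur. So the sequence $(p^jw_{jp})_{j<p}$ satisfies the recursion \eqref{eq:rec} modulo $p$, with input $-w_1^p$. This gives \eqref{eq:c1}, since $w_j$ is homogeneous of degree $j$ in the input.

For $n=p+j$ with $1\le j<p$, equality means that exactly one factor $w_{p+i}$ occurs, with $0\le i<j$. For a given $i$, these terms add up to $w_{p+i}\,[\gamma^{j-i}]h'(w)$. Thus $(D+h'(w))\sum_{j<p}\gamma^jpw_{p+j}\equiv-w_1^p$ up to order $\gamma^{p-1}$, which is \eqref{eq:c2}.
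\end{proof}

\section{Observability from a single neuron}\label{s:obs}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let $f$ be given by \eqref{eq:f}, let $0<\mu<\mu_0$, and assume Hypothesis~\ref{hyp}. For $I,J\in\cT_S$ and $x,y\in\R^2$, the following are equivalent.
\begin{enumerate}
\item $\Psi(\gamma I)(x)=\Psi(\gamma J)(y)$ for infinitely many $\gamma$ in a bounded interval.
\item Either $I=J\circ g$ for some $g\in\mathbf E(2)$ with $gx=y$, or else $f$ is odd, $I$ is antisymmetric at $x$ and $J$ is antisymmetric at $y$.
\end{enumerate}
In particular, if $I\neq0$, then $\Psi(\gamma I)(x)$ vanishes for all $\gamma$ if and only if $f$ is odd and $I$ is antisymmetric at $x$.
\end{theorem}

\begin{corollary}\label{cor:finite}
Under the same assumptions, almost every choice of $2|S|+1$ contrasts $\gamma_k\in(0,1)$ has the following property: whenever $I,J\in\cT_S$ and $\Psi(\gamma_kI)(x)=\Psi(\gamma_kJ)(y)$ for all $k$, item \emph{(2)} of Theorem~\ref{thm:main} holds.
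\end{corollary}

\begin{proof}
Sontag \cite{Son} proved that if $\beta$ is real-analytic on $\R^n\times(0,1)$, then for almost every $(\gamma_1,\dots,\gamma_{2n+1})$ and all $z,z'\in\R^n$, the equalities $\beta(z,\gamma_k)=\beta(z',\gamma_k)$ imply $\beta(z,\cdot)=\beta(z',\cdot)$. Apply this to $\beta(I,\gamma)=\Psi(\gamma I)(0)$, and recall that $\cT_S$ is invariant under translations.
\end{proof}

For the proof of the theorem, fix a basis $\lambda_1,\dots,\lambda_d$ of the free abelian group $\cE$. For a $d$-tuple $X$ of invertible elements and $\lambda=\sum n_k\lambda_k\in\cE$, put $X(\lambda)=\prod X_k^{n_k}$ and
\[
D_X(\eta)=1-\mu X(s_1|\eta|^2)+\mu\kappa X(s_2|\eta|^2),\qquad\eta\in\Lambda .
\]
Powers of tuples are taken coordinatewise. For $\tau\in\C$, let $q^\tau=(e^{-\tau\lambda_1},\dots,e^{-\tau\lambda_d})$, and write $q=q^1$. Hypothesis~\ref{hyp} says that $q_1,\dots,q_d$ are algebraically independent. For $\tau\ge0$,
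\[
D_{q^\tau}(\eta)=1-\mu\widehat\omega(\sqrt\tau\,\eta)\neq0 .
\]
This is the multiplier of a cortex whose connections are dilated by $\sqrt\tau$. From now on, $X$, $Y$ and $Z$ are $d$-tuples of indeterminates.

\subsection{Changing the range of the connections}

The first step shows that if one cortex confuses two stimuli, then every dilated cortex confuses their linear responses.

\begin{proposition}\label{pro:range}
Let $N\ge1$ be an integer, and let $I,J\in\cT_S$ satisfy $w[I;D_{q^N}](0)=w[J;D_{q^N}](0)$. Then $u=D_{q^N}^{-1}I$ and $v=D_{q^N}^{-1}J$ satisfy
\begin{equation}\label{eq:allX}
w[u;D_X](0)=w[v;D_X](0)\qquad\text{in }\C(X)[[\gamma]].
\end{equation}
\end{proposition}

\begin{proof}
We only use that $q^N$ has algebraically independent coordinates and that $D_{q^N}$ does not vanish, so we write $q$ for $q^N$.

\emph{Step 1: reduction modulo $p$.} Let $L\subset\C$ be the field generated by $q,\mu,\kappa,b$ and the coefficients of $u$ and $v$. Its algebraic elements form a number field $k_0=\Q(\beta)$, with $\beta$ an algebraic integer. Complete $q$ to a transcendence basis $T$ of $L$. Choose a nonzero $\delta\in\Z[T]$, divisible by $q_1\cdots q_d$, such that
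\[
A=\Z[T,\delta^{-1}]\big[\mu^{\pm1},\kappa^{\pm1},b,\beta,\widehat u(\xi),\widehat v(\xi):\xi\in S\big]
\]
is integral over $\Z[T,\delta^{-1}]$. For large primes $p$, the reduction $\Z[T,\delta^{-1}]\to\F_p(T)$ extends to a homomorphism $\rho_p$ from $A$ to an algebraic closure $k_p$ of $\F_p(T)$. A nonzero element of $A$ divides a nonzero element of $\Z[T]$, so its image is nonzero for all large $p$.

\emph{Step 2: for large $p$, no $\rho_p(D_q(\eta))$ vanishes.} For each $k$, extend to $k_p$ the two valuations of $\F_p(T)$ given by the orders of vanishing at $q_k=0$ and at $q_k=\infty$. By integrality of $\mu^{\pm1}$ and $\kappa^{\pm1}$, their values on $\rho_p(\mu)$ and $\rho_p(\mu\kappa)$ lie in an interval $[-C,C]$ independent of $p$.

Suppose that $\rho_p(D_q(\eta))=0$, and write $s_1|\eta|^2=\sum n_k\lambda_k$ and $s_2|\eta|^2=\sum n_k'\lambda_k$. The images of $\mu\prod q_k^{n_k}$ and $\mu\kappa\prod q_k^{n'_k}$ differ by $1$. So, for each valuation, their values are equal or both nonnegative. Using the two valuations attached to $q_k$, we get $|n_k-n_k'|\le2C$ in all cases. Hence $(s_2-s_1)|\eta|^2$ lies in a finite set independent of $p$. This leaves finitely many nonzero elements $D_q(\eta)$ of $A$, and Step~1 excludes them for large $p$.

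\emph{Step 3: the congruence.} Fix $j\ge1$. Regard $\mu,\kappa,b$ and the coefficients of $u,v$ as variables in \eqref{eq:rec}. Multiplying $w_j[u;D_X](0)-w_j[v;D_X](0)$ by a power of $j!$ and by finitely many factors $D_X(\eta)$, we obtain a polynomial
\[
\Pi(\mu,\kappa,b;\widehat u,\widehat v;X)
\]
with integer coefficients, Laurent in $X$. We must show that it vanishes identically in $X$ at the given values of the other variables.

By Step~2, Lemma~\ref{lem:cong} applies to $w[I;D_q]$ and $w[J;D_q]$, with $\cR$ the localization of $A$ at $\ker\rho_p$. Their first coefficients are $u$ and $v$. Moreover,
\[
u^p\equiv\sum_\xi\widehat u(\xi)^pe_{p\xi}\pmod p,\qquad D_q(p\eta)=D_{q^{p^2}}(\eta),
\]
and $e_\eta\mapsto e_{p\eta}$ is a ring homomorphism that preserves the value at the origin. The coefficients of order $jp$ agree at the origin by assumption. Thus \eqref{eq:c1} gives, for all large $p$,
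\begin{equation}\label{eq:Pi}
\rho_p\Big(\Pi\big(\mu,\kappa,b;\widehat u^{\,p},\widehat v^{\,p};q^{p^2}\big)\Big)=0 .
\end{equation}

\emph{Step 4: back to characteristic zero.} The minimal polynomial of $\beta$ splits into linear factors modulo infinitely many primes. Let $k$ be a non-principal ultraproduct of the fields $k_p$ over these primes. By Step~1, the maps $\rho_p$ induce an embedding $\iota:L\to k$. The maps $z\mapsto z^p$ induce an endomorphism $\phi$ of $k$. Since $\rho_p(\beta)\in\F_p$, we have $\phi\iota=\iota$ on $k_0$. So there is a homomorphism
\[
(L\otimes_{k_0}L)[X^{\pm1}]\longrightarrow k,\qquad z\otimes z'\mapsto\iota(z)\,\phi\iota(z'),\qquad X\mapsto\phi^2\iota(q).
\]

We claim that it is injective. Its source is a domain, because $k_0$ is algebraically closed in $L$ and has characteristic zero. This domain is algebraic over $\Z[T\otimes1,1\otimes T,X]$, so it suffices to prove injectivity on that subring. If $P$ is a nonzero integer polynomial, then $P(T,T^p,q^{p^2})\neq0$ in $\F_p[T]$ for large $p$, since distinct monomials remain distinct. This proves the claim.

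By \eqref{eq:Pi}, it follows that $\Pi(\mu\otimes1,\kappa\otimes1,b\otimes1;1\otimes\widehat u,1\otimes\widehat v;X)=0$. Applying the multiplication map $L\otimes_{k_0}L\to L$ completes the proof.
\end{proof}

\subsection{Probing the gain along lines}

The second step passes from one point to finitely many lines through it. For a real trigonometric polynomial $\psi$ and $\tau\ge0$, let $w$ solve \eqref{eq:w} with input $\psi$ and multiplier $1-\mu\widehat\omega(\sqrt\tau\,\cdot)$, and put
\[
Q^\psi_\tau=(1+h'(w))^{-1}.
\]
This power series in $\gamma$ is the gain $f'(a)$ of the dilated cortex. Let $\cG_\tau$ be the multiplier $e^{-\tau s_1|\eta|^2}$.

\begin{proposition}\label{pro:probe}
Let $u,v\in\cT_S$ satisfy \eqref{eq:allX} and not be both constant. Let $r$ be the least length of a nonzero frequency of $u$ or $v$. Then, for all $\tau\ge0$ and $t\in\R$,
\begin{equation}\label{eq:probe}
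\sum_{|\xi|=r}\widehat u(\xi)\,(\cG_\tau Q^u_\tau)(t\xi)=\sum_{|\xi|=r}\widehat v(\xi)\,(\cG_\tau Q^v_\tau)(t\xi).
\end{equation}
\end{proposition}

\begin{proof}
For $\xi\in S$, define the multiplier $D^\xi=1-\mu M_1^\xi+\mu\kappa M_2^\xi$, where
\[
M_i^\xi(\eta)=Z(s_i|\xi|^2)\,Y(2s_i\langle\xi,\eta\rangle)\,X(s_i|\eta|^2).
\]
The substitution $Y=X^p$, $Z=X^{p^2}$ turns $D^\xi(\eta)$ into $D_X(p\xi+\eta)$. Set
\[
R^u=\sum_{\xi\in S}\frac{\widehat u(\xi)}{D_Y(\xi)}\Big(\big(D^\xi+h'(w[u;D_X])\big)^{-1}e_0\Big)(0)\ \in\ \C(X,Y,Z)[[\gamma]].
\]

We first show that $R^u=R^v$. Let $A'\subset\C$ be the ring generated by $\mu$, $\kappa$, $b$, $(1-\mu+\mu\kappa)^{-1}$ and the coefficients of $u$ and $v$. Fix $j\geq0$. Multiplying $[\gamma^j](R^u-R^v)$ by a power of $j!$ and by finitely many factors $D_X(\eta)$, $D_Y(\xi)$ and $D^\xi(\eta)$, we get a Laurent polynomial $\Pi(X,Y,Z)$ over $A'$.

Suppose that $\Pi$ has a coefficient $c\neq0$. By the Nullstellensatz, $A'[c^{-1}]$ maps to a number field. Reducing modulo completely split primes, we obtain homomorphisms $\rho:A'\to\F_p$ with $\rho(c)\neq0$ for infinitely many $p$. Extend $\rho$ to $A'[X^{\pm1}]$ coefficientwise. It kills no $D_X(\eta)$, so Lemma~\ref{lem:cong} applies to $w[u;D_X]$ and $w[v;D_X]$, with $\cR$ the localization at $\ker\rho$. Since $z^p=z$ in $\F_p$,
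\[
\rho\big((D_X^{-1}u)^p\big)=\rho\Big(\sum_\xi\frac{\widehat u(\xi)}{D_{X^p}(\xi)}\,e_{p\xi}\Big),
\]
and likewise for $v$. Hence \eqref{eq:allX} at order $p+j$ and \eqref{eq:c2} give $\rho(\Pi)(X,X^p,X^{p^2})=0$. For large $p$, distinct monomials of $\Pi$ remain distinct under this substitution, so $\rho(c)=0$. This contradiction proves that $R^u=R^v$.

Now substitute $X=q^\tau$, $Y=q^{-i\pi t/s_1}$ and $Z=q^z$, and let $z\to+\infty$. We take $t$ small, so that no $D_Y(\xi)$ vanishes. For any trigonometric polynomial $V$,
\[
(M_1^\xi V)(0)=e^{-zs_1|\xi|^2}(\cG_\tau V)(t\xi).
\]
The term $\xi=0$ of $R^u$ does not depend on $z$. In the other terms, we expand the inverse to first order in $D^\xi-1$. At each order in $\gamma$, this gives
\[
R^u=R^u_\infty+\mu\,e^{-zs_1r^2}\,Q^u_\tau(0)\sum_{|\xi|=r}\frac{\widehat u(\xi)}{D_Y(\xi)}\,(\cG_\tau Q^u_\tau)(t\xi)+o(e^{-zs_1r^2}),
\]
where $R^u_\infty$ is independent of $z$. The same expansion holds for $v$, so the coefficients of $e^{-zs_1r^2}$ agree. The factor $D_Y(\xi)$ is constant on $|\xi|=r$. The series $Q^u_\tau(0)$ and $Q^v_\tau(0)$ are invertible, and they are equal by \eqref{eq:allX}. This proves \eqref{eq:probe} for small $t$, and for all $t$ by analyticity.
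\end{proof}

\subsection{Recovering the stimulus}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (2) implies item (1) by equivariance, both responses being zero in the second alternative. The last assertion of the theorem is the case $J=0$.

Assume (1). After translations, $x=y=0$. By analyticity in $\gamma$, we have $w[I;D_q](0)=w[J;D_q](0)$. If $I$ and $J$ are constant, the first coefficient gives $I=J$. Otherwise, let $r$ be the least length of a nonzero frequency of $I$ or $J$. Exchanging them if necessary, assume that it is attained by $I$.

Apply Proposition~\ref{pro:range} with $N=1$, put $X=q^N$ in its conclusion, and apply it again. For every $N\geq1$, we find that \eqref{eq:allX} holds for
\[
u=D_{q^N}^{-1}D_q^{-1}I,\qquad v=D_{q^N}^{-1}D_q^{-1}J .
\]
These multipliers are radial and invertible, so they do not affect frequencies, antisymmetry at $0$, or congruence under $\cO(2)$.

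Let $\xi$ be a frequency of $I$ of length $r$. Every $\eta\neq\xi$ with $\langle\eta,\xi\rangle=r^2$ is longer than $\xi$. Hence, as $N\to\infty$, the coefficient of $e^{2\pi itr^2}$ in $u(t\xi)$ is
\[
\sum_{\langle\eta,\xi\rangle=r^2}\frac{\widehat I(\eta)}{D_q(\eta)D_{q^N}(\eta)}=\mathrm{const}+\frac{\mu\widehat I(\xi)}{D_q(\xi)}\,e^{-Ns_1r^2}(1+o(1)),
\]
which is nonzero for large $N$. The same holds for $v$. We fix $N$ so that neither $u$ nor $v$ vanishes identically on the line spanned by any of its own frequencies of length $r$.

Let $\xi_0=(r,0)$. For a trigonometric polynomial $\psi$ with $\widehat\psi(\xi_0)\neq0$, let $n_u(\psi)$ be the finite number of $g\in\cO(2)$ with $u\circ g=\psi$. Define $n_v(\psi)$ likewise, and put
\[
\chi(\psi)=\widehat\psi(\xi_0)\big(n_u(\psi)-n_v(\psi)\big).
\]
Put $\chi(\psi)=0$ for all other $\psi$. Each $\xi$ of length $r$ equals $g\xi_0$ for exactly two $g\in\cO(2)$, and $\widehat{u\circ g}(\xi_0)=\widehat u(g\xi_0)$. So $\chi$ has finite support, and by equivariance \eqref{eq:probe} becomes
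\[
\sum_\psi\chi(\psi)\,\cG_\tau Q^\psi_\tau=0\qquad\text{on }\R\times\{0\}.
\]
The function $\chi$ is invariant under the reflection across this axis, and no $\psi$ in its support vanishes identically on the axis. Therefore Lemma~\ref{lem:sat} applies.

Choose $\psi=u\circ g$ with $\widehat\psi(\xi_0)\neq0$. If $b\neq0$, the lemma gives $n_v(\psi)=n_u(\psi)>0$. If $b=0$, it gives
\[
n_v(\psi)-n_v(-\psi)=n_u(\psi)-n_u(-\psi),
\]
and the right-hand side is positive unless $I$ is antisymmetric at $0$. Whenever $n_v(\psi)>0$, the stimuli $I$ and $J$ are congruent under $\cO(2)$.

It remains to treat the case where $b=0$ and $I$ is antisymmetric at $0$. Then $\Psi(\gamma J)(0)=0$ for all $\gamma$. Applying what we have just proved to the pair $(J,0)$, we find that $J$ is zero or antisymmetric at $0$. In both cases (2) holds.
\end{proof}

\section{On illusion-free stimuli}\label{s:free}

\subsection{Only kaleidoscopes are seen correctly}

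A \emph{kaleidoscope} is the tiling of $\R^2$ obtained by repeatedly reflecting a cell across its sides, with adjacent cells in opposite colours, where the cell is a strip, a rectangle, or a triangle with angles
\[
\Big(\frac\pi3,\frac\pi3,\frac\pi3\Big),\qquad\Big(\frac\pi2,\frac\pi4,\frac\pi4\Big)\qquad\text{or}\qquad\Big(\frac\pi2,\frac\pi3,\frac\pi6\Big).
\]

\begin{theorem}\label{thm:kal}
Under the assumptions of Theorem~\ref{thm:main}, let $I\in\cT_S$ take both signs. Suppose that $B_{\Psi(\gamma I)}=B_I$ for infinitely many $\gamma>0$ in a bounded interval. Then $f$ is odd, the zero level-set of $I$ is the union of its mirrors, and $B_I$ is a kaleidoscope.
\end{theorem}

\begin{proof}
A boundary point of $\{I>0\}$ is a zero of $\Psi(\gamma I)$ for all the given $\gamma$. By Theorem~\ref{thm:main} with $J=0$, the function $f$ is odd and $I\circ g=-I$ for some isometry $g$. Then $\Psi(\gamma I)\circ g=-\Psi(\gamma I)$, so $I$ and $\Psi(\gamma I)$ also have the same negative set, and hence the same zeroes. By the same theorem, $I$ is antisymmetric at each of its zeroes.

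The linear part of an isometry with $I\circ g=\pm I$ permutes the frequencies of $I$. If these are collinear, then $I$ is a function of one variable which is odd about each of its zeroes, and these zeroes are isolated. Otherwise, such isometries form a discrete group. Indeed, they have finitely many linear parts, and a translation by $y$ in the group satisfies $2\langle\xi,y\rangle\in\Z$ for every frequency $\xi$. A zero lying on no mirror would then be an isolated zero. This is impossible, since $I$ takes both signs in every punctured disc around a point of antisymmetry.

In both cases, the zero level-set is a locally finite union of mirrors, invariant under the reflection across each of them. Its complement consists of convex cells, and adjacent cells are mirror images of opposite sign. The mirrors through a vertex are equally spaced, so the angles of a cell have the form $\pi/m_i$ with integers $m_i\ge2$. For a bounded cell, $\sum(1-1/m_i)=2$, which leaves the rectangle and the three triangles.

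Let $C$ be an unbounded cell on which $I>0$, and let $y$ be the direction of any ray in $C$. An almost periodic function that is nonnegative on a half-line is nonnegative on the line, so $I\ge0$ on $C+\R y$. Since $I<0$ on the adjacent cells, all sides of $C$ are parallel to $y$. As this holds for every such $y$, the cell is a strip.
\end{proof}

\subsection{All five kaleidoscopes occur}\label{ss:suff}

In this section, $f$ is any odd, non-decreasing and $1$-Lipschitz function, and $\mu<\mu_0=\|\omega\|_1^{-1}$. Hypothesis~\ref{hyp} is not needed. We begin with stripes.

\begin{theorem}\label{thm:grating}
Let $I(x)=\gamma\cos(2\pi\langle\xi,x\rangle)$ with $\gamma>0$ and $\xi\in\R^2$. Then, for all $x\in\R^2$,
\[
\big|(1-\mu\widehat\omega(\xi))\Psi(I)(x)-I(x)\big|\le\frac{\mu}{\mu_0}\,|I(x)| .
\]
In particular, $\Psi(I)$ and $I$ have the same sign and the same zeroes.
\end{theorem}

\begin{proof}
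Let $a=\Psi(I)$ and $\varrho=\mu\widehat\omega(\xi)\in(-1,1)$. Fix $x$, and put
\[
E(y)=\tfrac12\big(a(x+y)+a(x-y)\big),\qquad c(y)=I(x)\cos(2\pi\langle\xi,y\rangle).
\]
Since $f$ is odd, $f(s)+f(s')=f(s)-f(-s')$ lies between $0$ and $s+s'$. So there is a measurable function $\vartheta$ with values in $[0,1]$ such that
\[
\tfrac12\big(f(a(x+y))+f(a(x-y))\big)=\vartheta(y)E(y).
\]
As $\omega$ is even, the stationary equation gives $E=c+\mu\omega\ast(\vartheta E)$. Using $\mu\omega\ast c=\varrho c$, we see that $v=c-(1-\varrho)E$ satisfies
\[
v=\mu\omega\ast\big(\vartheta v+(1-\vartheta)c\big).
\]
Hence $\|v\|_\infty\le(\mu/\mu_0)\max(\|v\|_\infty,|I(x)|)$, and therefore $\|v\|_\infty\le(\mu/\mu_0)|I(x)|$. Evaluating at $y=0$ gives the result.
\end{proof}

For each kaleidoscope, the first Dirichlet eigenfunction of the cell extends by odd reflections to a trigonometric polynomial whose frequencies all have the same length $r>0$ \cite{Ber}. For a strip, we take the corresponding grating.

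\begin{proposition}\label{pro:five}
This trigonometric polynomial is illusion-free if $\mu(e^{-s_1r^2}+\kappa e^{-s_2r^2})<1$. The condition holds for all sufficiently fine kaleidoscopes, and for all kaleidoscopes if $\mu\le1/(1+\kappa)$.
\end{proposition}

\begin{proof}
Let $I$ be a positive multiple of it, and let $C$ be a cell on which $I>0$. Put $\alpha_1=\mu e^{-s_1r^2}$ and $\alpha_2=\mu\kappa e^{-s_2r^2}$. If a function of $C_b$ is odd across all mirrors, its heat flow vanishes on $\partial C$. By the maximum principle, Gaussian convolution preserves inequalities on $C$ between such functions.

Consider the closed set of such functions $a$ with $0\le a\le I/(1-\alpha_1)$ on $C$. For these, $0\le f(a)\le I/(1-\alpha_1)$ on $C$. Treating the two Gaussians separately, we get
\[
\frac{1-\alpha_1-\alpha_2}{1-\alpha_1}\,I\le I+\mu\omega\ast f(a)\le\frac{I}{1-\alpha_1}\qquad\text{on }C .
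\]
So the set is invariant under the contraction and contains $\Psi(I)$. The lower bound shows that $\Psi(I)>0$ on $C$, and the result follows by reflection.
\end{proof}

\section{Discussion}\label{s:disc}

It was shown in \cite{TPC} that a linear response is enough to produce the MacKay effect. For sums of gratings satisfying Hypothesis~\ref{hyp}, the results above show what a logistic nonlinearity adds: it removes every coincidence between contrast responses that is not due to a symmetry. Under the retino-cortical map, stripes correspond to funnels, tunnels and spirals, and the other kaleidoscopes to checkerboards and triangular lattices. The patterns seen correctly are thus close to those that the same kind of model hallucinates \cite{EC}. Hexagonal spots are an exception. They are illusion-free for a linear response, but Theorem~\ref{thm:kal} excludes them.

Theorem~\ref{thm:main} is a uniqueness statement. Its proof uses Taylor coefficients of arbitrarily high order and gives no stability under noise. We do not know whether Hypothesis~\ref{hyp} can be removed, or whether the theorem extends to other analytic sigmoids or to stimuli with infinitely many frequencies. Some condition on $f$ is necessary, because the theorem fails when $f$ is linear near the origin. It also remains open whether the coarse rectangular and triangular kaleidoscopes stay illusion-free up to $\mu_0$, as stripes do.

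\appendix
\section{A complement on saturation}

\begin{lemma}\label{lem:sat}
Let $f$ be given by \eqref{eq:f} and $0<\mu<\mu_0$. Let $\chi$ be a finitely supported complex function on the real trigonometric polynomials, invariant under $\psi\mapsto\psi(x_1,-x_2)$. Assume that no $\psi$ in its support vanishes identically on $\R\times\{0\}$, and that
\begin{equation}\label{eq:rel}
\sum_\psi\chi(\psi)\,\cG_\tau Q^\psi_\tau=0\qquad\text{on }\R\times\{0\},\text{ for all }\tau\ge0 .
\end{equation}
If $b\neq0$, then $\chi=0$. If $b=0$, then $\chi(\psi)+\chi(-\psi)=0$ for all $\psi$.
\end{lemma}

\begin{proof}
If $b=0$, then $Q^{-\psi}_\tau=Q^\psi_\tau$, and we replace $\chi(\psi)$ by $\chi(\psi)+\chi(-\psi)$. In both cases we must then prove that $\chi=0$. Suppose that it is not.

\emph{Step 1: expansion at $\tau=0$.} The multiplier $\mu\widehat\omega(\sqrt\tau\,\cdot)$ expands as $\sum_kc_k\tau^k\Delta^k$, where $|c_0|\le\mu\|\omega\|_1<1-b^2$. In particular, $1-c_0f'$ is bounded below by a positive constant. So the equation
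\[
a=\gamma\psi+\sum_{k\ge0}c_k\tau^k\Delta^kf(a)
\]
has a unique formal solution $a=\sum\tau^ka_k(\gamma,x)$ with real-analytic coefficients on $\R\times\R^2$. Indeed, $a_0-c_0f(a_0)=\gamma\psi$, and $(1-c_0f'(a_0))a_k$ is determined by $a_0,\dots,a_{k-1}$. By uniqueness of the formal solution of \eqref{eq:w}, $f'(a)$ and $Q^\psi_\tau$ have the same expansion in $(\gamma,\tau)$. By analyticity, \eqref{eq:rel} therefore holds at each order in $\tau$ for all real $\gamma$, with $f'(a)$ in place of $Q^\psi_\tau$ and with $\cG_\tau=\exp(\tau s_1\Delta/4\pi^2)$.

\emph{Step 2: large contrast.} Work near a point where $\psi\neq0$, let $\gamma\to+\infty$ or $\gamma\to-\infty$, and let $\pm$ be the sign of $\gamma\psi$. Write $O_m$ for a function which, together with each of its $x$-derivatives, is bounded by some power of $|\gamma|$ times $e^{-m|\gamma\psi|}$.

As $s\to\pm\infty$, the function $f(s)$ is a convergent power series in $e^{-2|s|}$, with limit $\pm1/(1\mp b)$ and with $f'(s)\sim4(1\mp b)^{-2}e^{-2|s|}$. Hence
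\[
a_0=\gamma\psi\pm\frac{c_0}{1\mp b}+O_2,\qquad f^{(j)}(a_0)=O_2\quad(j\ge1),
\]
and by induction $a_k=O_2$ for $k\ge1$. It follows that $[\tau^k]f'(a)=O_4$ for $k\ge1$, while
\[
f'(a_0)=C_\pm e^{-2|\gamma\psi|}+O_4,\qquad C_\pm=\frac{4}{(1\mp b)^2}\exp\Big(-\frac{2c_0}{1\mp b}\Big).
\]
So, up to a nonzero factor depending only on $k$, the coefficient of $\tau^k$ in $\cG_\tau f'(a)$ is $C_\pm\Delta^ke^{-2|\gamma\psi|}+O_4$.

\emph{Step 3: the slowest exponentials.} Choose an open interval $\Sigma$ of the axis on which no $\psi\in\operatorname{supp}\chi$ vanishes, and on which any two of the functions $|\psi|$ either coincide or never meet. Among the $\psi\in\pm\operatorname{supp}\chi$ that are positive on $\Sigma$, let $\cM$ be the set of those that are smallest there, and let $\psi_0$ be their common restriction to $\Sigma$. Put
\[
H=\sum_{\psi\in\cM}\big(C_+\chi(\psi)+C_-\chi(-\psi)\big)e^{-2\gamma\psi}.
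\]
At each point of $\Sigma$, the function $e^{2\gamma\psi_0}\Delta^kH$ is a polynomial in $\gamma$. By \eqref{eq:rel} and Step~2, it tends to $0$ as $\gamma\to+\infty$. Thus $\Delta^kH=0$ on $\Sigma$ for all $k$ and $\gamma$.

By induction on $k$, all derivatives $\partial_{x_2}^{2k}H$ vanish on $\Sigma$. So do those of odd order, since $H$ is even in $x_2$. By analyticity, $H=0$ on $\R^2$. At a point where the elements of $\cM$ take distinct values, the exponentials are linearly independent functions of $\gamma$, so their coefficients vanish. The same argument applies as $\gamma\to-\infty$, with $C_+$ and $C_-$ exchanged. We obtain
\[
C_+\chi(\psi)+C_-\chi(-\psi)=0=C_-\chi(\psi)+C_+\chi(-\psi),\qquad\psi\in\cM .
\]
If $b=0$, then $\chi$ is even. If $b\neq0$, then
\[
\log\frac{C_+}{C_-}=4\artanh b-\frac{4c_0b}{1-b^2}\neq0,
\]
because $|\artanh b|>|b|$ and $|c_0|<1-b^2$. In both cases $\chi(\psi)=\chi(-\psi)=0$ for $\psi\in\cM$, which contradicts the definition of $\cM$.
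\end{proof}

\end{document}
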